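# Worst-case convergence exponents and blocking for the Gibbs sampler applied to a Gaussian autoregression with arbitrary measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the Gibbs sampler can converge when a stationary Gaussian vector autoregression, with known parameters, is observed through arbitrary measurement densities and the data come from the model. For the sampler which updates every run of $L$ consecutive states in turn, the answer is governed by a number $z_L$, the value of a deterministic extremal problem. In equilibrium and on average over the data, the worst mean squared error of a smoothed estimate after $k$ sweeps, over all measurement densities and series lengths, is $k^{-\min(1,1/z_L)+o(1)}$. The worst burn-in from a warm start, for a series of length $n$, is $n^{z_L+o(1)}$ sweeps. For a scalar state with autoregressive coefficient $\phi\ge 3/\sqrt{23}\approx0.63$ we find $z_1=(1+r)/\{2(1-r)\}$, where $r^2=2\phi^2/(1+\phi^2)$. For a scalar state, the shortest block which gives the usual $1/k$ error for every measurement density has length $4\phi/(1-\phi)^2+O\{1/(1-\phi)\}$. Observing the square of a persistent state in Gaussian noise is very nearly the worst case.

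KEYWORDS: Blocking; Convergence rates; Energy barrier; Gibbs sampling; Markov chain Monte Carlo; Nonlinear state space model; Weak Poincaré inequality.

## 1 Introduction

Markov chain Monte Carlo methods have been used to smooth nonlinear and non-Gaussian state space models since Carlin, Polson and Stoffer (1992), who drew the states one at a time. Carter and Kohn (1994) and Shephard and Pitt (1997) showed how much can be gained by drawing them in blocks. Fearnhead and Sherlock (2025) give a recent review.

Much of the intuition about these samplers comes from Pitt and Shephard (1999). Using the theory of Roberts and Sahu (1997), they found the rate of the single-move sampler for a Gaussian AR(1) plus noise model. It is geometric, and it tends to a limit below one as the series lengthens. They offered this calculation as a guide to models whose measurements are nonlinear or non-Gaussian. This leaves two questions. What takes the place of their formula when nothing is assumed about the measurements? And how long must blocks be for the sampler to be reliable?

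Later rate results restrict the model. Singh, Lindsten and Moulines (2017) obtain geometric rates, free of the series length $n$, for overlapping blocks. Karjalainen, Lee, Singh and Vihola (2023) obtain an $O(\log n)$ mixing time for particle Gibbs with backward sampling. Both need two-sided bounds on the transition density, which a Gaussian autoregression violates. The bounds of Ascolani, Lavenant and Zanella (2024) need a log-concave posterior. Papaspiliopoulos and Roberts (2008) show that non-Gaussian errors can destroy geometric convergence in hierarchical models. Slow relaxation caused by rare regions is also familiar for disordered spin systems (Dhar, Randeria and Sethna (1988)).

In section 2 we answer the first question, for known parameters and data generated by the model. The measurement densities may be multimodal, discontinuous, unbounded and time-varying. We identify the exact worst-case exponent of the equilibrium error and of the burn-in from a warm start. For the single-move sampler and a persistent scalar state we give it in closed form.

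In section 3 we turn to blocking. For a scalar state the critical block length is of the order of the square of the correlation length. The lower bounds apply to every sampler which updates the same blocks, including Metropolis and particle versions. Two examples show that the worst case occurs in a fixed model, and that a quadratic measurement almost attains it.

The proofs draw on several known devices: paths between two configurations (Jerrum and Sinclair (1989)), energy barriers (Holley and Stroock (1988)), splitting (Nummelin (1978)), exchanges between two replicas (Houdayer (2001)) and weak Poincaré inequalities (Röckner and Wang (2001)). The new steps are the reduction of all measurement densities to one extremal problem, with no loss in the exponent, and the analysis of that problem.

## 2 Convergence rates for an autoregression with arbitrary measurements

Let the states $\alpha_t\in\mathbb R^d$ follow a stationary Gaussian VAR(1) with nonsingular disturbance variance. An affine change of coordinates, which does not affect the sampler, gives

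$$
\begin{aligned}
y_t\mid\alpha&\sim g_t(y_t\mid\alpha_t),\qquad t=1,\dots,n,\\
\alpha_{t+1}&=\Phi\alpha_t+\eta_t,\qquad \eta_t\sim \mathrm{NID}(0,I-\Phi\Phi'),\qquad \alpha_1\sim \mathrm N(0,I).
\end{aligned}\tag{1}
$$

The observations are independent given the states. The $g_t$ are any jointly measurable densities with respect to $\sigma$-finite measures. The operator norm $\phi=\|\Phi\|$ is the first canonical correlation between successive states, and we assume $0<\phi<1$. When $d=1$ we may take $\Phi=\phi$, by changing the sign of alternate states. We write $\pi$ for the law of $\alpha\mid y$. Expectation given $y$ is $\mathbb E_y$, while $\mathbb E$ and $\mathbb P$ also average over data drawn from (1).

Fix $L\le n$. A sweep of the *$L$-block Gibbs sampler* draws each of the blocks $\{t,\dots,t+L-1\}$ once from its full conditional law, in any fixed order. Its kernel is $P$ and its output is $x^{(0)},x^{(1)},\dots$. The case $L=1$ is the single-move sampler. An *$L$-local sampler* replaces each of these draws by any $\pi$-invariant move which alters only that block, possibly the move which does nothing.

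We measure efficiency on statistics of *width* $q$, meaning

$$
f(\alpha)=\sum_t c_tf_t(\alpha_t,\dots,\alpha_{t+q-1};y),\qquad \sum_t c_t^2\le1,\qquad |f_t|\le e^{|\alpha_t|+\dots+|\alpha_{t+q-1}|},
$$

with constant weights $c_t$. These include a component of a single state, and normalised sums such as those needed by the EM algorithm. With $x^{(0)}\sim\pi$, let

$$
\mathrm{MSE}_k(f)=\mathbb E\Big\{\frac1k\sum_{i=0}^{k-1}f(x^{(i)})-\pi(f)\Big\}^2 .
$$

We measure burn-in by $\tau_n$, the least $k$ such that $\|\nu P^k-\pi\|_{TV}\le1/8$ for every warm start $\nu\le4\pi$. It is a function of the data.

Both quantities are controlled by the following problem. For a finite set of times $I$ put $U_I(x)=\frac12x_I'\,\mathrm{Var}(\alpha_I)^{-1}x_I$. Given a length $m$ and penalties $F_t:\mathbb R^d\to[0,\infty)$, define the energy

$$
H(x)=U_{\{1,\dots,m\}}(x)+\sum_{t=1}^mF_t(x_t).
$$

For two sequences $a$ and $b$, the *hybrid* $a^S$ equals $b$ on the set $S$ and $a$ elsewhere. An *$L$-path* is a succession of hybrids in which neighbouring terms differ only within $L$ consecutive times. The *barrier constant* $z_L=z_L(\Phi)$ is the smallest $z$ such that, for all $m$ and all penalties,

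$$
H(a)\le1,\ H(b)\le1\quad\Longrightarrow\quad\text{some $L$-path from $a$ to $b$ has } H\le1+z\text{ throughout.}\tag{2}
$$

We shall see that $0<z_L<\infty$. All proofs are in the Appendix.

**Theorem 1:** *Fix $\Phi$, $L$ and $\varepsilon>0$.*

*(i) For each $q$ there is a constant $K=K(\Phi,L,q,\varepsilon)$ such that, for all $n\ge L$, all measurement densities, all $f$ of width $q$ and all $k$, the $L$-block Gibbs sampler satisfies*

$$
\mathrm{MSE}_k(f)\le
\begin{cases}Kk^{-1/z_L+\varepsilon},& z_L\ge1,\\ Kk^{-1},& z_L<1.\end{cases}
$$

*Also $\mathbb P(\tau_n\le n^{z_L+\varepsilon})\to1$ as $n\to\infty$, uniformly over measurement densities.*

*(ii) For the time-homogeneous model of section 3.3, there is a width $q$ with the following property. For all large $k$ and all $n\ge\log k$, some $f$ of width $q$ has $\mathrm{MSE}_k(f)\ge k^{-1/z_L-\varepsilon}$ under every $L$-local sampler. Every such sampler also has $\mathbb P(\tau_n\ge n^{z_L-\varepsilon})\to1$.*

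The bound $Kk^{-1}$ is also of the right order, since $n=L$ gives independent draws.

Informally, a stretch of data with two competing explanations, each of energy $h$, occurs with frequency about $e^{-h}$. The sampler may need $e^{z_Lh}$ sweeps to pass between them. After $k$ sweeps a fraction $k^{-1/z_L}$ of the series is therefore still trapped, and the deepest trap among $n$ observations takes $n^{z_L}$ sweeps to leave. Theorem 1 says that no measurement density can produce a worse obstruction.

For the single-move sampler the extremal problem can be solved. Let

$$
r=\phi\sqrt{2/(1+\phi^2)} .
$$

When $d=1$ this is the multiple correlation between a state and its two neighbours.

**Theorem 2:** *In any dimension,*

$$
z_1\le\frac{1+r}{2(1-r)} .
$$

*Equality holds if $d=1$ and $\phi\ge3/\sqrt{23}$, that is $r\ge3/4$.*

For a scalar state with linear Gaussian measurements, Pitt and Shephard (1999) show that the geometric rate never exceeds $4\phi^2/(1+\phi^2)^2$. Theorem 2 is the corresponding statement for all measurements. At $\phi=0.7$ it gives $z_1=4.79$, so $k$ sweeps can be worth only about $k^{0.21}$ independent draws. At $\phi=0.9$ it gives $z_1=18.04$.

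A warm start is not needed if we accept a larger exponent. Draw each $\alpha_t$ independently from $\alpha_t\mid y_t$. Then join adjacent stretches two at a time until one remains. After each join, run the sampler on the joined stretch, conditioning on its own data only. Stretches shorter than $L$ are drawn exactly.

**Corollary 1:** *There is a constant $A=A(\Phi,L)$ such that, with $n^A$ sweeps after each join, the expected total variation distance between $\pi$ and the law of the output given $y$ is $O(1/n)$, uniformly over measurement densities.*

## 3 Blocking for nonlinear state space models

### 3.1 Background

In the Gaussian model, blocking improves the constant in an error which is already of order $1/k$. In general it changes the order. Call $L$ *safe* if, for every $q$, the $L$-block Gibbs sampler has $k\,\mathrm{MSE}_k(f)$ bounded uniformly in $k$, $n$, the measurement densities and the statistic $f$ of width $q$. By Theorem 1, $L$ is safe if $z_L<1$ and unsafe if $z_L>1$.

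### 3.2 The critical block length

**Theorem 3:** *In any dimension,*

$$
0<z_L\le\frac{4\phi}{L(1-\phi)^2}.
$$

*If $d=1$ then also*

$$
z_L\ge\hat z_L:=\frac{4\phi}{L(1-\phi)^2+1-\phi^2}.
$$

*Hence every $L>4\phi/(1-\phi)^2$ is safe. If $d=1$, every $L<4\phi/(1-\phi)^2-(1+\phi)/(1-\phi)$ is unsafe.*

One might expect blocks spanning a few correlation lengths, $L\approx c/(1-\phi)$, to suffice. For fixed $c$ they leave $z_L$ of order $1/(1-\phi)$ as $\phi\to1$. Table 1 gives some values.

| $\phi$ | $z_1$ | $\hat z_1$ | shortest safe $L$ |
|---|---|---|---|
| 0.70 | 4.79 | 4.67 | 26 to 32 |
| 0.90 | 18.04 | 18.00 | 341 to 361 |
| 0.98 | 98.01 | 98.00 | 9701 to 9801 |

Table 1: *Single-move exponents and critical block lengths for a scalar state.*

### 3.3 Example 1: a worst-case model

The model in Theorem 1(ii) is a binary regression on the state. We observe $y_t=(w_t,s_t)$, where the covariates $w_t$ are independent of each other and of the states. With probability $1/2$ the observation is missing. Otherwise $w_t=(u,v,i,j)$, with $u,v\in\mathbb Z^d$ and $i,j$ nonnegative integers, has probability proportional to $(1+|w_t|)^{-2d-3}$. The response $s_t$ is Bernoulli, with success probability

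$$
e^{-i}\ \text{ if }\lfloor\alpha_t\rfloor=u,\qquad e^{-j}\ \text{ if }\lfloor\alpha_t\rfloor=v\ne u,\qquad 0\ \text{ otherwise},
$$

where $\lfloor\cdot\rfloor$ acts on each coordinate. The model is artificial, but it is extremal for every $\Phi$ and $L$ at once.

### 3.4 Example 2: a quadratic measurement

Now let $d=1$ and

$$
y_t=\alpha_t^2+\epsilon_t,\qquad \epsilon_t\sim\mathrm{NID}(0,\sigma^2),\qquad\sigma>0.\tag{3}
$$

Up to scale, this is the measurement equation in the nonlinear example of Carlin, Polson and Stoffer (1992), here combined with a linear state equation.

**Theorem 4:** *For model (3), any $L$-local sampler and any $\varepsilon>0$, we have $\mathrm{MSE}_k(\alpha_t)\ge k^{-1/\hat z_L-\varepsilon}$ for all large $k$, all $n>L$ and all $t$. Also $\mathbb P(\tau_n\ge n^{\hat z_L-\varepsilon})\to1$.*

The burn-in exponent of the single-move Gibbs sampler for (3) therefore lies between the second and third columns of Table 1, whatever the value of $\sigma$. Since $\hat z_1=2\phi/(1-\phi)$, its error averaged over the data is of larger order than $1/k$ as soon as $\phi>1/3$.

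## 4 Conclusion

For a Gaussian autoregression with known parameters and correctly specified measurements, one barrier constant determines the worst equilibrium error and the worst warm-start burn-in of the Gibbs sampler. The Gaussian model suggests that the series length hardly matters. With general measurements, every fixed block length allows a burn-in which grows as a power of $n$. Smoothed estimates do regain the usual Monte Carlo rate once blocks are longer than $4\phi/(1-\phi)^2$, and for a persistent scalar state this threshold is nearly exact.

These results concern exponents, and we have not tried to make the constants useful. The exponent in Corollary 1 is not sharp. For $\phi<3/\sqrt{23}$, for $L\ge2$ and for vector states, we have the characterisation (2) and the stated bounds but no closed form.

## 5 Appendix

We first treat the extremal problem, then the upper bounds, and finally the lower bounds. Put

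$$
\beta=\frac{\phi}{1-\phi^2},\qquad\kappa=\frac{1+\phi}{1-\phi},\qquad\Psi=(I-\Phi\Phi')^{-1}\Phi ,
$$

so that $\|\Psi\|=\beta$. We call a pair $(t,t+1)$ a *bond*.

The quantity $U_I(x)$ increases with $I$. On an interval of times, the Markov property gives

$$
U=U_{\le t}+U_{>t}+w(x_t,x_{t+1}),\tag{4}
$$

where $w$ is a fixed quadratic form whose cross term is $-x_{t+1}'\Psi x_t$. Since $\|\mathrm{Cov}(\alpha_s,\alpha_t)\|\le\phi^{|t-s|}$, we have $\|\mathrm{Var}(\alpha_I)\|\le\kappa$ and, for $s\neq t$,

$$
\sum_{t\in I}|x_t|^2\le2\kappa U_I(x),\qquad |x_s|^2+|x_t|^2\le2(1+\phi^{|t-s|})U_{\{s,t\}}(x).\tag{5}
$$

The singular value decomposition of $\Phi$ gives

$$
U_{\{t,t+1\}}(x)\le\frac{|x_t|^2+|x_{t+1}|^2+2\phi|x_t||x_{t+1}|}{2(1-\phi^2)}.\tag{6}
$$

### 5.1 The barrier constant

Let $H(a),H(b)\le1$. Changing $a$ into $b$ from left to right, or from right to left, passes through the respective energies

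$$
R_t=H(b_{\le t},a_{>t}),\qquad \tilde R_t=H(a_{\le t},b_{>t}),\qquad 1\le t<m .
$$

**Proof of Theorem 2:**

Using $\phi^2=r^2/(2-r^2)$, put

$$
\Lambda=\frac{3+\phi^2+2\phi\sqrt{2+2\phi^2}}{2(1-\phi^2)}=\frac{3-r}{2(1-r)}=1+\frac{1+r}{2(1-r)} .
$$

We show that $R_s+\tilde R_t\le2\Lambda$ for all $s,t$. One of the two sweeps then has $H\le\Lambda$ throughout. By symmetry between $a$ and $b$ we may take $s\le t$.

Let $H_I=U_I+\sum_{t\in I}F_t$. Define the nonnegative quantities $E_t^-(x)=H_{\le t}(x)-\frac12|x_t|^2$ and $E_t^+(x)=H_{\ge t}(x)-\frac12|x_t|^2$. By the Markov property, for $i<j$,

$$
H(x)\ge E_i^-(x)+U_{\{i,j\}}(x)+E_j^+(x),\tag{7}
$$

with equality when $j=i+1$.

Suppose $s<t$, and put $X=|a_{s+1}|^2+|a_t|^2$ and $Y=|b_s|^2+|b_{t+1}|^2$. From $H(a)\le1$, and from (5) and (7) applied to $b$,

$$
E_{s+1}^+(a)+E_t^-(a)\le2-\frac X2,\qquad E_s^-(b)+E_{t+1}^+(b)\le1-\frac{Y}{2(1+\phi^2)} .
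$$

In particular $X\le4$ and $Y\le2(1+\phi^2)$. The equality case of (7), with (6) and the Cauchy–Schwarz inequality, gives

$$
R_s+\tilde R_t\le3-\frac X2-\frac Y{2(1+\phi^2)}+\frac{X+Y+2\phi\sqrt{XY}}{2(1-\phi^2)} .
$$

The right side increases in $X$ and $Y$, and equals $2\Lambda$ at their upper limits.

Suppose $s=t$, and put $X=|a_t|^2+|a_{t+1}|^2$ and $Y=|b_t|^2+|b_{t+1}|^2$. Now (5) and (7) apply to both sequences. They give $X,Y\le2(1+\phi)$ and

$$
R_t+\tilde R_t\le2-\frac{X+Y}{2(1+\phi)}+\frac{X+Y}{2(1-\phi)}\le2\kappa .
$$

Finally $\kappa\le\Lambda$, because $\sqrt{2+2\phi^2}\ge1+\phi$. This proves the upper bound.

For the converse take $d=1$, $m=3$, no penalties, and

$$
a=\sqrt2\,(\phi,1,\phi),\qquad b=-(1+\phi^2)^{-1/2}\,(1+\phi^2,\ 2\phi,\ 1+\phi^2).
$$

Then $H(a)=H(b)=1$. Consider the first step of a 1-path at which the middle coordinate changes. If, just before it, a neighbour has its value from $b$, then that pair alone has energy $\Lambda$. Otherwise the step leads to $(a_1,b_2,a_3)$, whose energy is

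$$
\frac{b_2^2}{2}+\frac{(a_1-\phi b_2)^2}{1-\phi^2}=\frac{2r^2}{1-r}.
$$

This is at least $\Lambda$ exactly when $(4r-3)(r+1)\ge0$. ∎

**Proof of Theorem 3:**

Let $\zeta=4\beta\kappa/L=4\phi/\{L(1-\phi)^2\}$. We prove (2) with $z=\zeta$ by induction on the number of times at which $a$ and $b$ differ. If some hybrid other than $a$ and $b$ has $H\le1$, we join two paths through it. So assume that all other hybrids have $H>1$.

Write $\delta=a-b$. By (4),

$$
R_t+\tilde R_t-H(a)-H(b)=\delta_{t+1}'\Psi\delta_t .
$$

If either of $R_t,\tilde R_t$ exceeds $1+\zeta$, then neither of the two hybrids is $a$ or $b$, so both energies exceed 1. Hence

$$
\zeta\,\big(1\{R_t>1+\zeta\}+1\{\tilde R_t>1+\zeta\}\big)\le\beta|\delta_t||\delta_{t+1}|,
$$

with strict inequality when the left side is positive.

A sweep may advance by up to $L$ times at each step. It can thus keep $H\le1+\zeta$ unless $L$ consecutive energies along it exceed $1+\zeta$. If both sweeps fail, then by (5)

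$$
2L\zeta<\beta\sum_t|\delta_t|^2\le2\beta\kappa\,U(\delta)\le8\beta\kappa=2L\zeta ,
$$

which is a contradiction.

For the lower bounds take $m=L+1$, no penalties and $b=-a$, where $U(a)=1$ and $a_{t+1}'\Psi a_t>0$ for all $t$. Generic vectors with suitably chosen signs have this property. Every $L$-path visits a hybrid other than $a$ and $b$, whose energy is at least $1+2\min_ta_{t+1}'\Psi a_t$. So $z_L>0$. For $d=1$ take $a$ constant. Since

$$
e_L:=U(1,\dots,1)=\frac{1+\phi+L(1-\phi)}{2(1+\phi)},
$$

we obtain $z_L\ge2\beta/e_L=\hat z_L$. The statements about safety follow from Theorem 1. ∎

### 5.2 Upper bounds

Write $z=z_L$. Constants in $O(\cdot)$ depend only on $\Phi$, $L$ and $q$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. Let $P_B$ denote conditional expectation given the states outside block $B$, and put

$$
\mathcal D(G)=\sum_B\|G-P_BG\|^2 .
$$

**Proof of Theorem 1(i):**

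*Segments.* By splitting $f$ into $q$ sums, we may assume that its indices $t$ lie in one residue class modulo $q$. Call the bond $(t-1,t)$ *permitted* when $t$ is in this class. No term of $f$ then straddles a permitted bond. For the statement about $\tau_n$ take $q=1$.

Given $y$, draw $a$ and $b$ independently from $\pi$. Both $(a,y)$ and $(b,y)$ have the law (1). Put

$$
V_t=|a_t|^2+|a_{t+1}|^2+|b_t|^2+|b_{t+1}|^2 .
$$

Given $(a,b)$, *cut* each permitted bond $(t,t+1)$ independently with probability

$$
1\{V_t\le v_0\}\exp\big(-\tfrac12\beta v_0-a_{t+1}'\Psi a_t-b_{t+1}'\Psi b_t\big),
$$

where the constant $v_0$ is chosen in lemma 1. This probability lies in $[e^{-\beta v_0},1]$ when $V_t\le v_0$. The cuts divide $\{1,\dots,n\}$ into *segments*.

At a cut, this probability cancels the cross terms in the density of $(a,b)$, leaving a function of $V_t$ alone. Therefore, **given $y$ and the cuts, exchanging $a$ and $b$ on any segment preserves their joint law.**

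*Levels.* Let $h\ge h_0$ be an integer, where $h_0$ is a large constant, and let $\ell=\lceil h^{1/4}\rceil$. Let $\mathcal J$ be the set of $j\in\mathbb Z^d$ whose *cell* $j+[0,1)^d$ meets the ball $|x|^2\le4h$. For $j\in\mathcal J$ put

$$
m_t(j)=\int_{j+[0,1)^d}g_t(y_t\mid x)\,dx,\qquad Z_t=\sum_{j\in\mathcal J}m_t(j),\qquad F_t(j)=\log\frac{Z_t}{m_t(j)}\ge0 .
$$

Set $F_t(j)=\infty$ if $j\notin\mathcal J$ or $m_t(j)=0$. The integral of $Z_t$ over $y_t$ is $|\mathcal J|$, so $Z_t$ is almost surely finite. In this subsection

$$
H_I(x)=U_I(\lfloor x\rfloor)+\sum_{t\in I}F_t(\lfloor x_t\rfloor).
$$

Call a bond *light* if $V_t\le20\kappa h^{3/4}$. Every cut is light. Call an interval $C$ *good* at level $h$ if

- $|C|\le h^2$;
- the bonds joining $C$ to its complement are light;
- $H_I(a)\le h$ and $H_I(b)\le h$ for every interval $I\subset C$ with $|I|\le\ell+1$.

Exchanges on segments do not affect which segments are good.

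We use three estimates, proved in lemmas 1 to 3 below. For every $t$, almost every $y$ and every $G\in L^2(\pi)$,

$$
\mathbb P(\text{the segment containing }t\text{ is not good})\le e^{-h+O(h^{3/4})},\tag{8}
$$

$$
\sum_{\text{intervals }C}\mathbb E_y\big[\{G(a)-G(a^C)\}^2;\ C\text{ good}\big]\le M_h\mathcal D(G),\qquad M_h=e^{zh+O(h^{3/4})},\tag{9}
$$

$$
\mathcal D(PG)\le4L^2\big(\|G\|^2-\|PG\|^2\big).\tag{10}
$$

*Efficiency.* Write $f(a)-f(b)=\sum_CD_C$, where $D_C$ collects the terms lying in the segment $C$. An exchange on $C$ changes the sign of $D_C$ and leaves the other terms alone. Let $h(C)$ be the least level at which $C$ is good, or infinity if there is none, and put

$$
u_h=\mathbb E_y\sum_{C:\,h(C)\ge h}D_C^2 .
$$

We have $D_C^2\le|C|\sum_{t\in C}c_t^2\{f_t(a)-f_t(b)\}^2$. All moments of $f_t$ are uniformly bounded, and by lemma 1 so are those of the length of the segment containing $t$. Hölder's inequality and (8) therefore give $\mathbb Eu_h\le Ke^{-(1-\varepsilon)h}$.

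Now $\mathrm{Cov}_\pi(f,G)=\mathbb E_y\{G(a)\sum_CD_C\}$. Fix an integer $N\ge h_0$. For segments with $h(C)\le N$, the exchange on $C$ lets us replace $G(a)$ by $\frac12\{G(a)-G(a^C)\}$. We then apply Cauchy–Schwarz and (9), one level at a time. By the sign changes, the sum of the remaining $D_C$ has second moment $u_{N+1}$. Thus

$$
|\mathrm{Cov}_\pi(f,G)|\le\sum_{h=h_0}^N\{u_hM_h\mathcal D(G)\}^{1/2}+u_{N+1}^{1/2}\|G\| .\tag{11}
$$

The same sign changes show that $2\mathrm{Var}_\pi(f)=u_{h_0}$.

Following Kipnis and Varadhan (1986), let $\psi$ solve $(1+k^{-1})\psi-P\psi=f-\pi(f)$. Then

$$
Q:=\mathrm{Cov}_\pi(f,\psi)=k^{-1}\|\psi\|^2+\tfrac12\big(\|\psi\|^2-\|P\psi\|^2\big)+\tfrac12\|\psi-P\psi\|^2 ,
$$

and each of the three terms is nonnegative. Write $Q=\mathrm{Cov}_\pi(f,P\psi)+\mathrm{Cov}_\pi(f,\psi-P\psi)$. Applying (11) and (10) to the first part, and Cauchy–Schwarz to the second, gives

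$$
Q^{1/2}\le3L\sum_{h=h_0}^N(u_hM_h)^{1/2}+(ku_{N+1})^{1/2}+u_{h_0}^{1/2}.
$$

Next,

$$
\sum_{i<k}\{f(x^{(i)})-\pi(f)\}=\sum_{i<k}\{\psi(x^{(i+1)})-P\psi(x^{(i)})\}+\psi(x^{(0)})-\psi(x^{(k)})+\frac1k\sum_{i<k}\psi(x^{(i)}).
$$

The first sum on the right is a martingale, with variance $k(\|\psi\|^2-\|P\psi\|^2)\le2kQ$. The other terms together have norm at most $3\|\psi\|\le3(kQ)^{1/2}$. Hence $\mathrm{MSE}_k(f)\le20\,\mathbb EQ/k$, and Minkowski's inequality yields

$$
\mathrm{MSE}_k(f)^{1/2}\le K\Big\{k^{-1/2}\sum_{h=h_0}^Ne^{(z-1+2\varepsilon)h/2}+e^{-(1-\varepsilon)N/2}\Big\}.
$$

If $z<1$, take $2\varepsilon<1-z$ and let $N\to\infty$. If $z\ge1$, take $N=h_0+\lceil z^{-1}\log k\rceil$, which gives $\mathrm{MSE}_k(f)\le Kk^{-(1-2\varepsilon)/z}$. Since $\varepsilon$ is arbitrary, both claims follow.

*Burn-in.* Let $\xi$ be the probability, given $y$, that some segment is not good. By (8), $\mathbb E\xi\le ne^{-h+O(h^{3/4})}$.

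Let $0\le G\le1$. Exchange each segment independently with probability $1/2$, which leaves the joint law unchanged. Then $G(a)$ becomes a function $\chi(s)$ of independent signs, and $G(b)$ becomes $\chi(-s)$. The Efron–Stein inequality bounds the mean of $\{\chi(s)-\chi(-s)\}^2$, which is at most $4\mathrm{Var}(\chi)$, by the sum over segments of the mean squared change from reversing one sign. We use this on the event that all segments are good, and apply (9):

$$
\mathrm{Var}_\pi(G)=\tfrac12\mathbb E_y\{G(a)-G(b)\}^2\le M_h\mathcal D(G)+\xi .
$$

For a set $A$, let $v_i=\mathrm{Var}_\pi(P^i1_A)$. This sequence decreases, and (10) gives $v_i\le4L^2M_h(v_{i-1}-v_i)+\xi$. Averaging over $i=1,\dots,k$,

$$
v_k\le4L^2M_h/k+\xi .\tag{12}
$$

If $\nu\le4\pi$ then $|\nu P^k(A)-\pi(A)|\le4v_k^{1/2}$. Take $h=\lceil\{1+\varepsilon/(2z)\}\log n\rceil$ and $k=\lfloor n^{z+\varepsilon}\rfloor$. The right side of (12) does not depend on $A$, and it tends to zero in probability. ∎

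**Lemma 1:** *For a suitable $v_0$, the length of the segment containing $t$ has a uniform exponential tail, and (8) holds.*

**Proof of Lemma 1:**

Take $N$ successive permitted bonds. They involve at most $2N$ times, and since $\|\mathrm{Var}(\alpha_I)\|\le\kappa$ we have $\mathbb E\exp\{\sum|a_t|^2/(4\kappa)\}\le2^{dN}$ for the sum over those times. The same holds for $b$. So for a large constant $v_0$, the sum of $V_t$ over these bonds exceeds $v_0N/2$ with probability at most $2e^{-N}$. Otherwise at least half of them have $V_t\le v_0$. The probability of no cut is therefore at most $2e^{-N}+(1-e^{-\beta v_0})^{N/2}$. This proves the first claim.

A segment longer than $h^2$ is thus negligible in (8), and only polynomially many intervals lie within $h^2$ of $t$. It remains to bound $\mathbb P\{H_I(\alpha)>h\}$ for one interval with $|I|\le\ell+1$.

The probability that some $\lfloor\alpha_s\rfloor$, $s\in I$, falls outside $\mathcal J$ is at most $|I|2^{d/2}e^{-h}$. For $c\in\mathcal J^I$ we have $U_I(x)=U_I(c)+O(h^{3/4})$ whenever $\lfloor x_I\rfloor=c$. Hence the density of $y_I$ on the event $\lfloor\alpha_I\rfloor=c$ is at most

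$$
e^{O(h^{3/4})}e^{-U_I(c)}\prod_{s\in I}m_s(c_s)=e^{O(h^{3/4})}e^{-H_I(c)}\prod_{s\in I}Z_s .
$$

Integrate over the data for which $H_I(c)>h$, and sum over $c$. The result is at most $e^{-h+O(h^{3/4})}|\mathcal J|^{2|I|}$, and the last factor is $e^{O(\ell\log h)}$. ∎

**Lemma 2:** *Inequality (9) holds.*

**Proof of Lemma 2:**

Fix $C$ with $|C|\le h^2$, and let $\Delta=\sum_{B\cap C\ne\emptyset}(G-P_BG)^2$. Each block meets only polynomially many such intervals. It therefore suffices to bound the term for $C$ by $e^{zh+O(h^{3/4})}\pi(\Delta)$.

*A path from $a$ to $a^C$.* Suppose $C$ is good. By (5), the sum of $|a_t|^2$ over any $\ell+1$ consecutive times of $C$ is at most $4\kappa h+2d(\ell+1)\le5\kappa h$, and likewise for $b$. So one of the $\ell$ bonds between these times is light. Dividing $C$ at all its light bonds gives pieces of length at most $\ell$.

On a piece $I$, apply (2) to $\lfloor a_I\rfloor$ and $\lfloor b_I\rfloor$. If $h'=\max\{H_I(a),H_I(b)\}$ is positive, we first divide the states by $\sqrt{h'}$ and the penalties by $h'$. If it is zero, the cells coincide. Times at which the two cells coincide can be changed one at a time without altering $H_I$. We obtain distinct sets $S$ leading from $\emptyset$ to $I$, with successive sets differing within one block, such that

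$$
H_I(a^S)\le\max\{H_I(a),H_I(b)\}+zh .\tag{13}
$$

Treating the pieces from left to right gives a path from $a$ to $a^C$ with at most $h^22^\ell$ steps. Its terms have the form $a^{C^-\cup S}$, where $C^-$ is the part of $C$ to the left of $I$.

If $x$ and $\tilde x$ differ only in $B$, then $P_BG(x)=P_BG(\tilde x)$, so $\{G(x)-G(\tilde x)\}^2\le2\Delta(x)+2\Delta(\tilde x)$ for each step. By Cauchy–Schwarz, when $C$ is good,

$$
\{G(a)-G(a^C)\}^2\le4h^22^\ell\sum_{I,S}1_{\Omega(I,S)}\,\Delta(a^{C^-\cup S}).
$$

The sum is over all intervals $I\subset C$ with $|I|\le\ell$ and all $S\subset I$, so it has $e^{O(\ell)}$ terms. The event $\Omega(I,S)$ requires that the bonds leaving $C$ or $I$ are light, that $H_I(a),H_I(b)\le h$, and that (13) holds.

Fix $I$ and $S$. Exchanging $a$ and $b$ on $C^-$ preserves $\Omega=\Omega(I,S)$. It alters their joint density only through the cross terms at two light bonds at most, so by a factor $e^{O(h^{3/4})}$. It remains to prove that

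$$
\mathbb E_y\{\Delta(a^S);\Omega\}\le e^{zh+O(h^{3/4})}\pi(\Delta).\tag{14}
$$

*The law of a hybrid.* Let $\mathcal B$ be the ball $|x|^2\le20\kappa h^{3/4}$. Call $c\in\mathcal J^I$ *admissible* if $H_I(c)<\infty$ and its cell meets $\mathcal B$ at each end of $I$ which has an outside neighbour. Hybrids of admissible vectors are admissible. Let $\pi_c$ be the restriction of $\pi$ to the set where $\lfloor x_I\rfloor=c$ and the outside neighbours of $I$ lie in $\mathcal B$.

We may assume that $\Omega$ has positive probability. By (4), for admissible $c$,

$$
\pi_c=e^{O(h^{3/4})}\,\Gamma e^{-H_I(c)}\,\rho\otimes\mu_c ,\tag{15}
$$

in the sense of two-sided bounds. Here $\Gamma$ is a number and $\rho$ is a probability law for the states outside $I$, and neither depends on $c$. The law $\mu_c$ is the product over $t\in I$ of the measures $g_t(y_t\mid x)\,dx$, each restricted to the cell $c_t$ and normalised. Since $\pi_c$ has mass at most one,

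$$
\Gamma e^{-H_I(c)}\le e^{O(h^{3/4})}.\tag{16}
$$

Consider the part of (14) on which $\lfloor a_I\rfloor=c$ and $\lfloor b_I\rfloor=\tilde c$. Let $c^S$ be the hybrid of these vectors. If $a\sim\rho\otimes\mu_c$ and $b\sim\rho\otimes\mu_{\tilde c}$ independently, then $a^S\sim\rho\otimes\mu_{c^S}$. Three uses of (15) bound this part by

$$
e^{O(h^{3/4})}\,\Gamma\exp\{-H_I(c)-H_I(\tilde c)+H_I(c^S)\}\,\pi(\Delta).
$$

By (13) the exponent is at most $zh-\min\{H_I(c),H_I(\tilde c)\}$. Now use (16), and sum over the $|\mathcal J|^{2|I|}$ pairs $(c,\tilde c)$. This proves (14). ∎

**Lemma 3:** *Inequality (10) holds.*

**Proof of Lemma 3:**

This is the argument of Anshu, Arad and Vidick (2016). Number the projections in the order in which they act on $G$, and put $G_0=G$, $G_j=P_jG_{j-1}$ and $\delta_j=\|G_j-G_{j-1}\|$. Then $\sum_j\delta_j^2=\|G\|^2-\|PG\|^2$.

We have $(I-P_i)G_i=0$. For $j>i$, the norm of $(I-P_i)G_j$ does not increase at step $j$ if $P_j$ commutes with $P_i$, and it increases by at most $\delta_j$ otherwise. By the Markov property, blocks commute unless they overlap or are adjacent. So each $P_i$ fails to commute with at most $2L$ others. Squaring and summing over $i$ gives (10). ∎

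**Proof of Corollary 1:**

Total variation errors add over the $n-1$ joins. It is enough to bound the expected error of one join by $O(n^{-2})$, when it starts from the exact product $\nu=\pi_1\otimes\pi_2$ of the two posteriors. Let $\pi$ be the posterior of the joined stretch.

By (4), $d\nu/d\pi=e^{w}/\pi(e^{w})$, where $w$ is evaluated at the joining bond. Jensen's inequality gives $\pi(e^w)^{-\theta}\le\pi(e^{-\theta w})$ for $\theta>0$. On averaging over $y$, each state is standard normal under both $\nu$ and $\pi$. By Cauchy–Schwarz, $\mathbb E\,\nu\{(d\nu/d\pi)^{\theta/2}\}$ is therefore bounded for some small $\theta=\theta(\Phi)$.

Put $T=n^{4/\theta}$. The part of $\nu$ on which the density exceeds $T$ has expected mass $O(n^{-2})$. By (12), the rest contributes at most $T(4L^2M_h/k+\xi)^{1/2}$. This has expectation $O(n^{-2})$ if $h$ is a large multiple of $\log n$ and $k$ is a large power of $n$. ∎

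### 5.3 Lower bounds

We use two observations. First, an $L$-local sampler in equilibrium has law $\pi$ after every block update. Suppose $1/4\le\pi(A)\le3/4$, and that an equilibrium sweep contains an exit from $A$ with probability at most $\gamma$. Starting from $\nu=\pi(\cdot\mid A)$ gives $\|\nu P^k-\pi\|_{TV}\ge1/4-4k\gamma$. Hence

$$
\tau_n\ge1/(32\gamma).\tag{17}
$$

Secondly, we can place $N=\lfloor n/\log^3n\rfloor$ windows, each of length at most $\log n$, at least $\log^2n$ apart. The absolute regularity coefficients of (1) decay geometrically. So the data in these windows are within total variation distance $o(1)$ of being independent.

**Proof of Theorem 1(ii):**

Fix $0<\zeta<z_L$. Choose $m$, penalties and $a,b$ for which (2) fails with $z=\zeta$. Let $\mathcal S$ be the set of hybrids which can be reached from $a$ by $L$-paths with $H\le1+\zeta$. Then $b\notin\mathcal S$, and any block move between $\mathcal S$ and its complement involves a hybrid with $H>1+\zeta$. Let $H_0\in[0,1]$ be the least energy of a hybrid.

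For large $h$, consider the following pattern of data on $m+2\lceil\sqrt h\rceil+2$ consecutive times.

- At the two ends $w_t=0$ and $s_t=1$, which confines those states to the unit cell.
- The $\lceil\sqrt h\rceil$ observations next to each end are missing.
- At the middle $m$ times $s_t=1$ and $w_t=\big(\lfloor\sqrt h\,a_t\rfloor,\lfloor\sqrt h\,b_t\rfloor,\lfloor hF_t(a_t)\rfloor,\lfloor hF_t(b_t)\rfloor\big)$.

The covariates and missing values in this pattern have probability $e^{-o(h)}$. Given the pattern, the middle states lie in the cells of $\sqrt h\,x$ for a unique hybrid $x$.

Conditional on end states in the unit cell, the prior mean and variance of the middle states differ from their unconditional values by $O(\phi^{\sqrt h})$. Their prior density on the cells of $\sqrt h\,x$ is thus $e^{-hU(x)+o(h)}$. It follows that the pattern has probability $e^{-hH_0+o(h)}$, and that when it occurs

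$$
\pi(\text{hybrid }x\mid\text{end states})=e^{-h\{H(x)-H_0\}+o(h)},
$$

uniformly in the end states and the other data.

So $\mathcal S$ and its complement both have conditional probability at least some $p=e^{-h(1-H_0)+o(h)}$. At most $m+L$ updates in a sweep touch the middle states. An equilibrium sweep therefore crosses between the two sets with probability at most $pe^{-h\zeta+o(h)}$. Let $T$ be one of the two sets with $\pi(T)\le1/2$.

*Efficiency.* Let $f$ be the indicator of $\mathcal S$, which has width $m$, and take $h=(1+\varepsilon)\zeta^{-1}\log k$. For large $k$ the pattern fits in a series of length $\log k$. Given the pattern, the chain starts in $T$ and stays there for $k$ sweeps with probability at least $p/2$. Its error is then at least $1/2$. Hence

$$
\mathrm{MSE}_k(f)\ge e^{-h+o(h)}=k^{-(1+\varepsilon)/\zeta+o(1)} .
$$

*Burn-in.* Take $h=(1-\varepsilon)\log n$. The expected number of the $N$ windows which show the pattern is $n^{\varepsilon+o(1)}/p$. With probability tending to one, at least $\lceil1/p\rceil$ of them do.

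Given all the end states, the corresponding events $T_1,T_2,\dots$ are independent under $\pi$. The union of the first $\lceil1/p\rceil$ thus has probability at least $1-e^{-1}$. Each has probability at most $1/2$, so some initial union $A$ has $1/4\le\pi(A)\le3/4$. For this set we may take $\gamma=e^{-h\zeta+o(h)}$, and (17) gives $\tau_n\ge n^{(1-\varepsilon)\zeta+o(1)}$.

Both claims follow by taking $\zeta$ close to $z_L$ and $\varepsilon$ small. ∎

**Proof of Theorem 4:**

Let $I$ be an interval of $L+1$ times containing $t$. Let $\mathcal Y$ be the event that $|y_s-h|\le1$ for all $s\in I$. Let $\mathcal W$ be the event that the states on $I$ are neither all at least $1$ nor all at most $-1$.

Outside an event of probability $e^{-ch^{3/2}}$, for some $c>0$, we have $|\epsilon_s|\le h^{3/4}$ on $I$. Then $\mathcal Y$ forces $|\alpha_s|=\sqrt h+O(h^{1/4})$. Conversely, $\mathcal Y$ holds when $|\alpha_s^2-h|\le1/2$ and $|\epsilon_s|\le1/2$ on $I$. A vector of signs has energy $e_L$ if it is constant, and at least $e_L+2\beta$ otherwise. Therefore

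$$
\mathbb P(\mathcal Y)=e^{-he_L+o(h)},\qquad\mathbb P(\mathcal Y\cap\mathcal W)\le e^{-h(e_L+2\beta)+o(h)} .
$$

No block covers $I$, so $\alpha_t$ cannot change sign without a visit to $\mathcal W$. At most $2L$ updates in a sweep touch $I$. The posterior is invariant under $\alpha\mapsto-\alpha$, so $\pi(\alpha_t)=0$. Hence

$$
\mathrm{MSE}_k(\alpha_t)\ge\mathbb P(\mathcal Y)-(2Lk+1)\,\mathbb P(\mathcal Y\cap\mathcal W).
$$

Taking $h=(1+\varepsilon)(2\beta)^{-1}\log k$ gives the lower bound $k^{-(1+\varepsilon)/\hat z_L+o(1)}$, since $\hat z_L=2\beta/e_L$.

For the burn-in take $h=(1-\varepsilon)e_L^{-1}\log n$. With probability tending to one, at least $N\mathbb P(\mathcal Y)/2$ of the $N$ windows show $\mathcal Y$. By Markov's inequality, the sum of $\pi(\mathcal W)$ over those windows is at most $hN\mathbb P(\mathcal Y\cap\mathcal W)$, again with probability tending to one. One of them then has $\pi(\mathcal W)\le e^{-2\beta h+o(h)}$. Apply (17) to $A=\{\alpha_s>0\}$ for a time $s$ in that window. This gives $\tau_n\ge n^{(1-\varepsilon)\hat z_L+o(1)}$. Since $\varepsilon$ is arbitrary, both claims follow. ∎
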